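# A short proof of the validity of partial hyperplane activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial hyperplane activation (PHA), due to Kazachkov, Nadarajah, Balas, and Margot, updates the points and rays from which generalized intersection cuts are computed. Their main theorem says that the update preserves the validity of the cuts. We give a short proof based on a single sublinear function, with no appeal to skeletons of polyhedra or simplex paths. The same proof covers the tilted variant of PHA. We also make explicit what it must mean for a point to "originate" from a ray. The convention we use holds for everything that PHA generates, and an example shows that the theorem is false without it.

## 1 Introduction

Intersection cuts [3] are a basic tool for strengthening mixed integer programs. Balas and Margot [5] extended them to *generalized intersection cuts* (GICs), which are computed from the points where the edges of a relaxation leave a convex set. These points can be exponentially numerous. Kazachkov, Nadarajah, Balas, and Margot [8] control their number by *partial hyperplane activation* (PHA), which intersects each new hyperplane with the initial simplex cone only. The resulting points no longer come from a single relaxation, so the validity of the cuts needs its own proof. This is their main theorem [8, Theorem 5].

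Let $P\subseteq\mathbb R^n$ be a full-dimensional pointed polyhedron, and let $P_I$ be the set of its points that satisfy given integrality constraints. Let $\bar C$ be the simplicial cone of a basis at a vertex $\bar x$ of $P$. Let $S$ be a closed convex set whose interior contains $\bar x$ and no point of $P_I$.

The proof in [8] aims to show that the cone spanned by the output points and rays contains $P_I$. It uses five lemmas and several auxiliary collections, follows paths of the simplex method, and analyzes the connected components of a skeleton inside $S$. We keep the same goal and reach it directly. One sublinear function records whether a direction from $\bar x$ crosses the activated hyperplane before it leaves $S$. With this function, we write each point of $P_I$ as a convex combination of two vectors of the output cone. Only Farkas' lemma and the elementary properties of a gauge are taken for granted. The set $S$ need not be polyhedral, and hyperplanes through $\bar x$ need no separate treatment.

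One feature of the statement requires care. PHA deletes only elements that *originate* from a ray being cut. We require such an element to lie on a face of $\bar C$ spanned by that ray and at most one other. This is automatic for the initial collection, for all elements that PHA creates, and for edges leaving nondegenerate vertices. If arbitrary edges from degenerate vertices are also admitted, as the wording of [8] allows, then the theorem is false. Apart from this convention, the input is an arbitrary proper collection in $\bar C$, as in [8].

Several ingredients come from earlier work. The cone spanned by a collection, and its role in certifying validity, are from [8]. In particular, the necessity half of our Lemma 2 is [8, Lemma 6], which we reprove. Our proof of sufficiency is the usual gauge argument for intersection cuts; see [6]. Balas and Kazachkov [4, Corollary 3] give an analogous criterion for a different notion of properness. Our Lemma 4 is related to the edge description of a polyhedron with a convex set removed [1, 2, 7], and the inequality in its proof resembles the external intersection cuts of [9]. None of these results is invoked.

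Section 2 sets up point-ray collections. Section 3 proves the validity of PHA, and Section 4 extends the proof to tilted hyperplanes. The appendix contains the counterexample.

## 2 Full hyperplane activation

We work in the space of nonbasic variables. After this affine change of coordinates, $\bar x=0$ and $P_I\subseteq P\subseteq\bar C=\mathbb R^n_+$. For $j\in[n]:=\{1,\dots,n\}$, *ray $j$* is the ray spanned by the unit vector $e_j$. We write $F_{jk}:=\operatorname{cone}\{e_j,e_k\}$, and we take $\operatorname{cone}\emptyset=\{0\}$.

The gauge of $S$ is $\gamma(z):=\inf\{t>0: z\in tS\}$. It is finite, nonnegative, continuous, and sublinear (subadditive and positively homogeneous). It satisfies
$$\operatorname{int}S=\{z:\gamma(z)<1\},\qquad \operatorname{bd}S=\{z:\gamma(z)=1\}.$$
A half-line with direction $r$ that starts in $\operatorname{int}S$ misses $\operatorname{bd}S$ exactly when $\gamma(r)=0$.

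Full activation [5] adds inequalities of $P$ to $\bar C$ and follows the edges of the resulting polyhedron. It records the points at which they meet $\operatorname{bd}S$, and the directions of unbounded edges that stay inside $S$. More generally, a *point-ray collection* $(\mathcal P,\mathcal R)$ consists of finitely many points of $\operatorname{bd}S$ and finitely many directions in which $\operatorname{bd}S$ is never reached from $\bar x$. Thus
$$\gamma(p)=1\ \ (p\in\mathcal P),\qquad \gamma(r)=0\ \ (r\in\mathcal R),\qquad \gamma(x)\ge1\ \ (x\in P_I). \tag{1}$$

An inequality that cuts off $\bar x$ can be scaled to read $\alpha^{\mathsf T}x\ge1$. The cuts obtained from the collection are those with
$$\alpha^{\mathsf T}p\ge1\ \ (p\in\mathcal P),\qquad \alpha^{\mathsf T}r\ge0\ \ (r\in\mathcal R). \tag{2}$$

## 3 Partial hyperplane activation

We first characterize the collections whose cuts are valid. We then show that one activation preserves this property.

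### 3.1 Proper point-ray collections

Following the standing convention of [8, Section 3.1], the vertex to be cut off is $\bar x$.

**Definition 1.** A point-ray collection is *proper* if every solution $\alpha$ of (2) satisfies $\alpha^{\mathsf T}x\ge1$ for all $x\in P_I$.

**Lemma 2.** *A point-ray collection contained in $\bar C$ is proper if and only if $P_I\subseteq\operatorname{cone}(\mathcal P\cup\mathcal R)$.*

*Proof.* Suppose that $x\in P_I$ equals $\sum_p\lambda_pp+\sum_r\mu_rr$ with $\lambda,\mu\ge0$, and that $\alpha$ solves (2). By (1) and sublinearity,
$$1\le\gamma(x)\le\sum_p\lambda_p\le\alpha^{\mathsf T}x.$$

Conversely, suppose that some $x\in P_I$ lies outside the cone. Farkas' lemma gives a vector $c$ with $c^{\mathsf T}x<0$ and $c^{\mathsf T}z\ge0$ for all $z\in\mathcal P\cup\mathcal R$. All elements are nonnegative and the points are nonzero, so a large multiple $\alpha$ of the all-ones vector solves (2). Then $\alpha+tc$ solves (2) for all $t\ge0$, and it cuts off $x$ for large $t$. ∎

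In particular, the initial collection, which has one element on each ray of $\bar C$, is proper.

### 3.2 Algorithm and validity

Let $H^+:=\{x:a^{\mathsf T}x\le b\}$ be any halfspace containing $P$, and let $H$ be its boundary. Since $0\in P$, we have $b\ge0$. A point $p$ *violates* $H^+$ if $a^{\mathsf T}p>b$, and a direction $r$ does so if $a^{\mathsf T}r>0$. The rays that $H$ cuts before $\operatorname{bd}S$ are indexed by
$$J:=\{j\in[n]: a_j>0\text{ and }(b/a_j)e_j\in\operatorname{int}S\}.$$
For $j\in J$, the edges on $H$ at the vertex $(b/a_j)e_j$ are the sets $E_{jk}:=H\cap F_{jk}$ for $k\ne j$. The edge $E_{jk}$ runs from that vertex in direction $e_k-(a_k/a_j)e_j$ for as long as it stays in $\bar C$. When $b=0$, it may reduce to a point.

A collection comes with a history, which records for each element the ray of $\bar C$, if any, on which its edge started. The element is said to *originate* from that ray. We use this term subject to the following convention.

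> **(O)** An element that originates from ray $j$ lies in $F_{jk}$ for some $k\in[n]$.

Initial elements satisfy (O). So does an element created on $E_{jk}$, whose origin is recorded as $j$. More generally, consider any polyhedron formed by adding inequalities to $\bar C$, and a nondegenerate vertex of it on ray $j$. An edge leaving that vertex releases at most one of the equations $x_i=0$, $i\ne j$, so it also satisfies (O). Elements that originate from no ray may lie anywhere in $\bar C$. The appendix shows that (O) cannot be dropped.

Algorithm 1 is the procedure $\mathrm{PHA}_1$ of [8] in this notation. As in [8], an edge that ends inside $\operatorname{int}S$ contributes nothing.

---

**Algorithm 1** (distance 1 partial hyperplane activation)

**Input:** a halfspace $H^+\supseteq P$; a set $T\subseteq[n]$ of rays that may be cut; a proper collection $(\mathcal P,\mathcal R)$ contained in $\bar C$, with its history.

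For each $j\in T\cap J$:

1. Delete the elements that violate $H^+$ and originate from ray $j$, except those lying on a ray $k\notin T$.
2. For each $k\ne j$: if $E_{jk}$ meets $\operatorname{bd}S$, add the point of intersection to $\mathcal P$; otherwise, if $E_{jk}$ is unbounded, add its direction to $\mathcal R$.

**Output:** the resulting collection $(\mathcal P^*,\mathcal R^*)$.

---

The point in step 2 is unique, because $E_{jk}$ starts in the interior of the convex set $S$. The output is again a point-ray collection contained in $\bar C$.

**Theorem 3** ([8, Theorem 5], with origins as in (O))**.** *For $T=[n]$, the collection $(\mathcal P^*,\mathcal R^*)$ is proper.*

The proof rests on the function
$$g(z):=b\,\gamma(z)-a^{\mathsf T}z,$$
which is sublinear because $b\ge0$. The following facts are immediate from (1) and the definitions:

- $g\ge0$ on $P_I$;
- an element $z$ of a collection violates $H^+$ if and only if $g(z)<0$;
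- $j\in J$ if and only if $g(e_j)<0$.

We need one more lemma. It will show that if we start at a feasible point and move along any combination of the cut rays, we meet the cone of the new elements.

**Lemma 4.** *Let $T\subseteq J$. For all $j\in T$ and $k\notin T$, let $q^{jk}=e_k+s_{jk}e_j$ satisfy $s_{jk}\ge0$ and $g(q^{jk})\le0$. Put*
$$D:=\operatorname{cone}\{e_j:j\in T\},\qquad Q:=\operatorname{cone}\{q^{jk}:j\in T,\ k\notin T\}.$$
*Then for every $x\in P_I$ and every nonzero $w\in D$, there is $\theta\ge0$ with $x+\theta w\in Q$.*

*Proof.* By sublinearity, $g\le0$ on $Q$ and $g<0$ on $D\setminus\{0\}$. Since $g(x)\ge0$,
$$x\notin Q+(D\setminus\{0\}). \tag{3}$$
Write $x=y+d$, where $y:=\sum_{k\notin T}x_ke_k$ and $d\in D$. For $j\in T$, put $\sigma_j:=\sum_{k\notin T}x_ks_{jk}\ge0$, so that
$$y+\sigma_je_j=\sum_{k\notin T}x_kq^{jk}\in Q. \tag{4}$$
If some $\sigma_j$ is zero, then $y\in Q$. In that case (3) forces $d=0$, and $\theta=0$ works.

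Otherwise, let $\ell(z):=\sum_{j\in T}z_j/\sigma_j$. Taking convex combinations in (4) shows that $y+z\in Q$ whenever $z\in D$ and $\ell(z)=1$. If $\ell(d)>1$, the choice $z=d/\ell(d)$ gives $x=(y+z)+(d-z)$, contrary to (3). Hence $\ell(d)\le1$. As $\ell(w)>0$, there is $\theta\ge0$ with $\ell(d+\theta w)=1$, and then $x+\theta w\in Q$. ∎

*Proof of Theorem 3.* Let $\widehat C:=\operatorname{cone}(\mathcal P^*\cup\mathcal R^*)$. By Lemma 2, it suffices to show that $P_I\subseteq\widehat C$.

*New elements.* Fix $j\in J$ and $k\notin J$. The continuous function $\varphi(s):=g(e_k+se_j)$ satisfies $\varphi(0)\ge0$ and $\varphi(s+t)\le\varphi(s)+t\,g(e_j)$ for $t\ge0$. It therefore decreases strictly to $-\infty$ and has a unique zero $s_{jk}\ge0$. The vector $q=q^{jk}:=e_k+s_{jk}e_j$ satisfies $a^{\mathsf T}q=b\,\gamma(q)$.

If $\gamma(q)>0$, then $q/\gamma(q)$ lies in $E_{jk}\cap\operatorname{bd}S$, so step 2 adds it. If $\gamma(q)=0$, then $a^{\mathsf T}q=0$. Thus $E_{jk}$ is a half-line with direction $q$ that misses $\operatorname{bd}S$, and step 2 adds $q$. In either case the added element does not violate $H^+$, so it remains in the output. Defining $D$ and $Q$ as in Lemma 4 for the index set $J$, we obtain $Q\subseteq\widehat C$.

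*Deleted elements.* By (O), a deleted element has the form $z=\lambda e_j+\mu e_k$ with $j\in J$ and $\lambda,\mu\ge0$. If $k\in J$ or $\mu=0$, then $z\in D$. Otherwise, $g(z)<0$ gives $\lambda/\mu>s_{jk}$, so
$$z=\mu q^{jk}+(\lambda-\mu s_{jk})e_j\in Q+D.$$
Every input element, deleted or not, thus lies in the cone $\widehat C+D$. Since the input is proper, Lemma 2 yields
$$P_I\subseteq\widehat C+D. \tag{5}$$

*Eliminating $D$.* Let $x\in P_I$, and use (5) to choose $w\in D$ with $x-w\in\widehat C$. If $w=0$, we are done. Otherwise, Lemma 4 gives $\theta\ge0$ with $x+\theta w\in Q\subseteq\widehat C$. The point $x$ lies on the segment from $x-w$ to $x+\theta w$, so $x\in\widehat C$. ∎

The output satisfies (O) whenever the input does, so the theorem applies to any sequence of activations.

Convention (O) was used only to derive (5). For a completely arbitrary history, the proof therefore shows that the output is proper *if and only if* (5) holds. One can also enforce (O) on any input by letting step 1 spare every element that has two or more nonzero coordinates other than the $j$th.

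## 4 Partial hyperplane activation with tilted hyperplanes

The tilted variant in [8] cuts only a subset $T$ of the rays in $J$, and requires $T$ to include every ray of $J$ that was cut earlier. Each ray in $J\setminus T$ then still carries its initial element. In [8], validity is obtained by constructing a tilted hyperplane and comparing two runs of the algorithm step by step. Our proof applies without that construction.

**Theorem 5** ([8, Theorem 11], with origins as in (O))**.** *Let $T\subseteq J$, and suppose that the input contains a positive multiple of $e_k$ for every $k\in J\setminus T$. Then the output of Algorithm 1 is proper.*

*Proof.* Let $j\in T$. For $k\notin J$, define $q^{jk}$ as before. For $k\in J\setminus T$, put $q^{jk}:=e_k$. In this second case $g(q^{jk})<0$, and $q^{jk}\in\widehat C$ because step 1 spares the elements on ray $k$. Hence Lemma 4 applies to $T$, and $Q\subseteq\widehat C$.

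A deleted element lies in some $F_{jk}$ with $j\in T$. If $k\in J$, the whole face $F_{jk}$ is contained in $Q+D$. If $k\notin J$, the element lies in $Q+D$ by the earlier calculation. Thus (5) holds, and $D$ is eliminated as in the proof of Theorem 3. ∎

## References

[1] K. Andersen, Q. Louveaux, and R. Weismantel. An analysis of mixed integer linear sets based on lattice point free convex sets. *Mathematics of Operations Research* 35, 2010. arXiv:0906.5212.

[2] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

[3] E. Balas. Intersection cuts—a new type of cutting planes for integer programming. *Operations Research* 19:19–39, 1971.

[4] E. Balas and A. M. Kazachkov. $\mathcal V$-polyhedral disjunctive cuts. arXiv:2207.13619, 2022.

[5] E. Balas and F. Margot. Generalized intersection cuts and a new cut generating paradigm. *Mathematical Programming* 137:19–35, 2013.

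[6] M. Conforti, G. Cornuéjols, and G. Zambelli. Corner polyhedron and intersection cuts. *Surveys in Operations Research and Management Science* 16:105–120, 2011.

[7] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization* 6, 1980.

[8] A. M. Kazachkov, S. Nadarajah, E. Balas, and F. Margot. Partial hyperplane activation for generalized intersection cuts. *Mathematical Programming Computation* 12, 2020. Statement numbers refer to arXiv:1703.02221.

[9] E. Towle and J. Luedtke. Intersection disjunctions for reverse convex sets. arXiv:1901.02112, 2019.

## A Example with unrestricted origins

We show that Theorem 3 fails if every edge starting on ray $j$ confers origin $j$, regardless of (O). In nonbasic coordinates, let
$$P:=\{x\in\mathbb R^3_+: x_2\ge2x_3,\ x_1+x_2+x_3\le2\},$$
and require the basic variable $\xi:=(1+x_2-x_3)/2$ to be an integer. Let $S$ be the split $0\le\xi\le1$, so that $\gamma(x)=|x_2-x_3|$. On $P$ we have $0\le x_2-x_3\le2$. Every $x\in P_I$ therefore satisfies $x_2-x_3=1$, and hence $x_1+2x_3\le1$.

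Replacing the right-hand side $2$ by $3$ relaxes $P$ to the tetrahedron with vertices $0$, $(3,0,0)$, $(0,3,0)$, and $(0,2,1)$. Its edges meet $\operatorname{bd}S$ in exactly three points:
$$p^1=(0,1,0),\qquad p^2=(2,1,0),\qquad p^3=(0,2,1).$$
Take these points, with no rays, as the input. It is proper, because each $x\in P_I$ is the convex combination
$$x=\left(x_2-\tfrac12x_1-2x_3\right)p^1+\tfrac12x_1\,p^2+x_3\,p^3.$$
Both $p^2$ and $p^3$ arise from edges starting at $(3,0,0)$, which lies on ray 1 and in $\operatorname{int}S$. Under the unrestricted reading, both originate from ray 1. For $p^3$, this violates (O).

Now activate $x_1+x_2+x_3\le2$, for which $J=\{1\}$. Algorithm 1 deletes $p^2$ and $p^3$, and it outputs the points
$$(0,1,0),\qquad(1,1,0),\qquad(1,0,1).$$
All three satisfy $3x_1+x_2-2x_3\ge1$. This inequality cuts off both $\bar x$ and the point $(0,\tfrac32,\tfrac12)\in P_I$, so the output is not proper.

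The example also locates the step of the argument in [8] that needs (O). The point $(0,\tfrac32,\tfrac12)$ is where an edge of $\bar C\cap H$ meets $\operatorname{bd}S$, and that argument discards it as redundant by [8, Lemma 9]. It is indeed redundant in the full collection of $\bar C\cap H^+$, which contains $(0,0,1)$. It is not redundant relative to the output above, which lacks that point.
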